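# Approximation Schemes for Network Spot-Checking Games: Toll Enforcement on Low-Dimensional Road Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how fast the inspector's Stackelberg strategy can be approximated in spot-checking games with a distance-based toll. We assume that roads are two-way, that drivers switch freely between paying and evading, and that the inspection teams share one budget. Fix the doubling dimension $D$ of the network, and the ratios of the toll rate to the driving cost and to the penalty rate of a uniform inspection. We give a deterministic $(1-\varepsilon)$-approximation of the maximum revenue. It runs in polynomial time if the ratio of the longest to the shortest trip is bounded, and in time $\exp((\log N/\varepsilon)^{O(D)})$ for arbitrary trips, where $N$ is the input size. Under the Exponential Time Hypothesis, the exponent $O(D)$ is optimal up to a constant factor for all large $D$. If the penalties may be raised by a factor $1+\varepsilon$, the scheme also maximizes the toll revenue alone, up to an $\varepsilon$ fraction of the total toll due. An FPTAS for the maximum revenue does not exist unless P = NP.

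**Keywords** Stackelberg Equilibrium; Security Games; Network Pricing; Approximation Schemes; Doubling Dimension; Exponential Time Hypothesis

## 1 Introduction

A motorway operator has far fewer inspection teams than road sections. Drivers who learn where the teams work can evade the toll on some sections and drive around others. Borndörfer, Buwaya, Sagnol and Swarat [5] modelled this situation, for the German truck toll, by *spot-checking games*. They computed Nash strategies by linear programming and proved that the optimal commitment is NP-hard to find. They also showed that a Nash strategy earns at least a fraction $\min(1,u/f)$ of the maximum revenue, where $f$ is the toll rate and $u$ is the penalty rate of a uniform inspection. They left open the approximability of the total revenue (MAXPROFIT), for which they suggested that an FPTAS might exist, and of the toll revenue alone (MAXTOLL).

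The closest algorithmic work is by Correa et al. [9], who obtain a $(1-1/e)$-approximation for a fare inspection model in which the operator also sets the ticket prices. MAXPROFIT is also related to network pricing [15]. That problem has logarithmic approximations [7, 19] and is APX-hard [6, 14], so the failure of an FPTAS on general graphs is to be expected. Pricing on a path has a PTAS [11], but there nobody can reroute. For road pricing on grids, [8] gives a logarithmic factor. To our knowledge, no approximation scheme for spot-checking games has been published.

In this article we ask what becomes possible when the network is low-dimensional, as a road map is. The answer depends on the doubling dimension $D$ and on the range of the trip lengths. For MAXPROFIT in the model of Section 3, with fixed rates and a small fixed $\varepsilon$, Theorems 4.1 and 5.1 give the following picture.

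| | bounded ratio of trip lengths | arbitrary trip lengths |
|---|---|---|
| fixed $D$ | polynomial time | time $\exp((\log N)^{\Theta(D)})$ |
| arbitrary $D$ | NP-hard | NP-hard |

The lower bound in the upper right entry assumes the Exponential Time Hypothesis (ETH) and holds for large $D$. It contrasts with the travelling salesman problem, for which Talwar's quasi-polynomial scheme in doubling metrics [20] was later improved to a PTAS [4].

The algorithm of Section 4 has to certify that *no* detour is cheap, although such certificates lose accuracy at each of $\log N$ scales. We avoid this loss by keeping a fine resolution only near the routes that drivers take. Elsewhere the problem is convex, and we solve it by linear programs on tiles that grow with the distance to the routes. The hardness proof, given in Appendix A, shows that the loss cannot be avoided when trips of all lengths are present.

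We borrow several tools. Small discounts that turn approximate best responses into exact ones are standard in pricing, where the idea is attributed to Nisan; see [3]. Shifting and portals come from [2, 12, 20], and the gluing of tiles follows Whitney [21]. The hard instances are recursive graphs in the style of Laakso (see [16]), and their analysis is a form of coarse differentiation (see [17]).

## 2 Preliminaries and Notation

A *road network* is a strongly connected digraph $G=(V,E)$ on $n\ge2$ vertices with lengths $l_e>0$, in which every arc has a reverse arc of the same length. Its shortest-path metric is $d$. It has *doubling dimension* at most $D\ge 1$ if every ball can be covered by $2^D$ balls of half the radius.

An *$r$-net* is a maximal set of vertices at pairwise distances greater than $r$. Every vertex lies within $r$ of the net. For $\lambda\geq1$, a ball of radius $\lambda r$ contains $(2\lambda)^{O(D)}$ net points.

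ETH states that 3-SAT has no subexponential-time algorithm. Equivalently, formulas with $m$ clauses cannot be decided in time $2^{o(m)}$ [13].

**Notation** Commodity $k$ consists of $x_k>0$ drivers who travel from $s_k$ to $t_k\neq s_k$. We write $\operatorname{spl}_k(\mathbf c)$ for the cost of a cheapest $(s_k,t_k)$-path under arc costs $\mathbf c$, and we set
$$\ell_k=d(s_k,t_k),\qquad L=\sum_k x_k\ell_k,\qquad S=1+\lceil\log_2(\ell_{\max}/\ell_{\min})\rceil .$$
All data are rational, and $N$ is their encoding length.

## 3 Spot-Checking Games with a Distance-Based Toll

A *toll game* consists of a road network, commodities, a driving cost $b>0$ and a toll $f>0$ per unit length, penalties $\sigma_e\ge0$, a number $\gamma$ of teams, and a weight $\alpha\in[0,1]$. The inspector commits to a vector in
$$\mathcal Q=\Big\{\mathbf q\in[0,1]^E:\ \sum_e q_e\le\gamma\Big\}.$$
On arc $e$, a driver bears the cost $bl_e$ and either pays the toll $fl_e$ or incurs the expected penalty $\sigma_eq_e$. Drivers minimize their total cost and break ties in favour of the inspector.

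The inspector's payoff $H(\mathbf q)$ is the sum of the tolls plus $\alpha$ times the sum of the penalties. Its maximum is $\mathrm{OPT}$. MAXPROFIT is the case $\alpha=1$, and MAXTOLL is the case $\alpha=0$. This is the two-layer model of [5, §4.2] with transition cost zero, except that teams may stay idle. A toll-free road is an arc with $\sigma_e=0$.

Some statements use the following form of assumption (A3) of [5].

**(U)** All $\sigma_e$ are positive, and for some $0<u\le f$ the vector $q^U_e=ul_e/\sigma_e$ lies in $\mathcal Q$.

We always have $\mathrm{OPT}\le fL$, since a driver can pay the toll along a shortest path. Under (U), we have $\mathrm{OPT}\ge H(\mathbf q^U)\ge\alpha uL$.

**Prices** A strategy matters only through the *prices* $\pi_e=\min\{fl_e,\sigma_eq_e\}$. The attainable price vectors are those with
$$0\le\pi_e\le\bar\pi_e:=\min\{fl_e,\sigma_e\},\qquad \operatorname{use}(\boldsymbol\pi):=\sum_{e:\,\sigma_e>0}\pi_e/\sigma_e\le\gamma .$$
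A driver on $e$ has cost $c_e=bl_e+\pi_e$. The inspector receives $\operatorname{rev}_e(\pi_e)$, which is $fl_e$ if $\pi_e=fl_e$ and $\alpha\pi_e$ otherwise. We also write $H(\boldsymbol\pi)$ for the payoff.

The payoff is discontinuous, so we replace it by a difference of path costs. For $0<\delta\le1/2$, define
$$c'_e=\min\{bl_e+(1-\alpha\delta)\pi_e,\ (b+(1-\delta)f)\,l_e\},\qquad
\Psi(\boldsymbol\pi)=\sum_kx_k\big(\operatorname{spl}_k(\mathbf c)-\operatorname{spl}_k(\mathbf c')\big).$$
Then $bl_e\le c'_e\le c_e$, and $c'_e$ is nondecreasing in $\pi_e$.

**Lemma 3.1.** *Let $\boldsymbol\pi$ be attainable.*

1. *$\Psi(\boldsymbol\pi)\ge\delta H(\boldsymbol\pi)$.*
2. *If $\alpha=1$, then $H((1-\delta)\boldsymbol\pi)\ge\frac{1-\delta}{\delta}\Psi(\boldsymbol\pi)$.*
3. *Assume (U) and $\varepsilon\ge2\delta f/u$. If all $\sigma_e$ are multiplied by $1+\varepsilon$, then one can compute from $\boldsymbol\pi$ a strategy with payoff at least $\frac{1-\delta}{\delta}\Psi(\boldsymbol\pi)$.*

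*Proof.* If $R$ is a $\mathbf c$-shortest and $R'$ a $\mathbf c'$-shortest path of commodity $k$, then
$$\sum_{e\in R}(c_e-c'_e)\le\operatorname{spl}_k(\mathbf c)-\operatorname{spl}_k(\mathbf c')\le\sum_{e\in R'}(c_e-c'_e).\tag{1}$$
Part 1 follows from $c_e-c'_e\ge\delta\operatorname{rev}_e(\pi_e)$. For $\alpha=1$, the costs $\mathbf c'$ are those induced by $(1-\delta)\boldsymbol\pi$, and $c_e-c'_e=\delta\pi_e$. This gives part 2.

For part 3, put $\mu=(b+f)/(b+(1-\delta)f)\in[1,2]$ and $\tilde\pi_e=\mu c'_e-bl_e\in[0,fl_e]$. The best responses to $\tilde{\boldsymbol\pi}$ are the $\mathbf c'$-shortest paths. If the second term defines $c'_e$, then $\tilde\pi_e=fl_e$ and $c_e-c'_e\le\delta fl_e$. Otherwise $c_e-c'_e=\alpha\delta\pi_e$ and $\tilde\pi_e\ge(1-\delta)\pi_e$. In both cases $c_e-c'_e\le\frac{\delta}{1-\delta}\operatorname{rev}_e(\tilde\pi_e)$, so (1) gives the claimed payoff.

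Finally, $\tilde\pi_e\le\pi_e+(\mu-1)(b+f)l_e\le\pi_e+2\delta fl_e$. Hence the strategy $\tilde\pi_e/((1+\varepsilon)\sigma_e)$ is at most $(\pi_e/\sigma_e+\varepsilon q_e^U)/(1+\varepsilon)$, and so lies in $\mathcal Q$. $\square$

## 4 Computation of Near-Optimal Strategies

**Theorem 4.1.** *Fix $D$ and $f/b$, and consider toll games of doubling dimension at most $D$. For $0<\varepsilon<1$, each of the following can be computed deterministically in time*
$$\min\Big\{N^{K(S/\varepsilon)^{O(D)}},\ \exp\big(K(\varepsilon^{-1}\log N)^{O(D)}\big)\Big\},$$
*where $K$ depends only on the fixed parameters.*

1. *For MAXPROFIT, a strategy with payoff at least $\mathrm{OPT}-\varepsilon fL$.*
2. *For MAXPROFIT under (U), with $f/u$ fixed, a strategy with payoff at least $(1-\varepsilon)\mathrm{OPT}$.*
3. *For any $\alpha\in[0,1]$ under (U), with $f/u$ fixed, a strategy that earns at least $\mathrm{OPT}-\varepsilon fL$ when all penalties are multiplied by $1+\varepsilon$. Here $\mathrm{OPT}$ refers to the original penalties.*

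We scale so that $b=1$ and put $\kappa=1+f$. Thus $l_e\le c'_e\le c_e\le\kappa l_e$. Let $0<\eta\le1/8$. In this section, constants in $O(\cdot)$ may depend on $D$ and $\kappa$, except in exponents $O(D)$, where they are absolute. The letter $F$ stands for any quantity of size $O((S/\eta)^{O(D)})$.

The main work is the next statement. It holds for arbitrary caps $\bar\pi_e\in[0,\min\{fl_e,\sigma_e\}]$, and a *price vector* is any $\boldsymbol\pi$ with $\mathbf 0\le\boldsymbol\pi\le\bar{\boldsymbol\pi}$.

**Proposition 4.2.** *In time $N^F$ one can compute a list of price vectors such that, for every price vector $\boldsymbol\pi^*$, some member $\boldsymbol\pi$ satisfies*
$$\operatorname{use}(\boldsymbol\pi)\le\operatorname{use}(\boldsymbol\pi^*),\qquad\Psi(\boldsymbol\pi)\ge\Psi(\boldsymbol\pi^*)-O(\eta L).$$

### 4.1 Plans

We first thin out the commodities. If $\ell_k\in[2^i,2^{i+1})$, move both endpoints to nearest points of an $\eta2^i$-net, and then merge commodities with equal endpoints. This changes $\Psi$ by $O(\eta L)$ for every price vector, $L$ by a constant factor, and $S$ by $O(1)$. There are $O(S)$ classes $i$, so the packing bound gives:

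**(T)** For any vertex $v$, at most $F$ commodities satisfy $d(s_k,v)=O((S/\eta)^3\ell_k)$.

**Nodes** Let $r_j=2^j\ell_{\min}/n$, and let $h$ be the least integer with $\eta r_h\ge\kappa\ell_{\max}$. Then $h=O(S+\log(n/\eta))$. For $0\le j\le h+1$, fix an $r_j$-net $\mathcal N_j$ and an $(\eta r_j/\kappa)$-net $\mathcal P_j$. Let $z_j(v)\in\mathcal N_j$ and $p_j(v)\in\mathcal P_j$ be points nearest to $v$.

A *node* of level $j$ is a pair $C=(z,j)$ with $z\in\mathcal N_j$. Its ball $B_C$ has centre $z$ and radius $4r_j$. Distinct nodes $(z,j)$ and $(z',j')$ are *adjacent* if $|j-j'|\le1$ and $d(z,z')\le20r_{\max(j,j')}$. A neighbour of level $j+1$ is an *upper neighbour*. Every node has $O(1)$ neighbours.

Commodity $k$ is *local* to $(z,j)$ if $\eta r_j\le\kappa\ell_k$ and $d(s_k,z)\le\kappa\ell_k+5r_j$. By (T), at most $F$ commodities are local to a node. None is local at level $h+1$.

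The *level* of an arc $e=(v,v')$ is the least $j\ge0$ with $l_e\le r_j$, and its *owner* is $(z_j(v),j)$. The level and owner of a commodity are defined in the same way from $\ell_k$ and $s_k$. Arcs of level above $h$ lie on no shortest path of a commodity. We give them price zero and ignore them.

**Definition 4.3.** A *plan* consists of the following data.

- **(P1)** A set of *open* nodes. It contains all nodes of level $h+1$ and all upper neighbours of open nodes. Let $Z_j$ be the union of the balls of the open nodes of level $j$.
- **(P2)** Functions $Y_{jk}:Z_j\to\eta r_j\mathbb Z$ whose value at $v$ depends only on $p_j(v)$. If $C$ is open of level $j$ and $k$ is not local to $C$, then $Y_{jk}=0$ on $B_C$. For $j\le h$, we require $|Y_{jk}-Y_{j+1,k}|\le6\eta r_j$ on $Z_j$.
- **(P3)** A set of *served* commodities, all with open owners, and a set of *moves* for each open node $C$ and each commodity local to it. A *state* is a pair $(a,i)$ with $a\in\mathcal P_i$. A move of a node $C$ of level $j$ is an ordered pair of states with points in $B_C$ and levels in $\{j-1,j\}$. If $k$ is served and has level $j$, its moves form a unit flow from $(p_j(s_k),j)$ to $(p_j(t_k),j)$. Otherwise they form a circulation.

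Induction on $i$, through the node $(z_{i-1}(z),i-1)$, shows:

**(G)** If $(z,j)$ is open, $i>j$, $z'\in\mathcal N_i$ and $d(z,z')\le19r_i$, then $(z',i)$ is open.

In particular, if $v\in Z_j$ then $(z_{j+1}(v),j+1)$ is open. So $Z_j\subseteq Z_{j+1}$, and (P2) makes sense.

**Explicit arcs** An arc is *explicit* if its owner is open, and *implicit* otherwise. An explicit arc $e=(v,v')$ of level $j$ receives the price
$$\pi_e=\max\Big\{0,\ \max_k\big(Y_{jk}(v)-Y_{jk}(v')\big)-l_e-4\eta r_j\Big\}.\tag{2}$$
The *cost* of a move of $C$ from the point $a$ to the point $a'$ is the minimum of $\kappa d(a,a')$ and of the numbers $\kappa d(a,v)+c'_e+\kappa d(v',a')$, where $e=(v,v')$ ranges over the arcs owned by $C$.

**Tiles** For $C=(z,j)$, let $\chi_C(v)$ be $2-d(v,z)/r_j$ truncated to $[0,1]$. Order the nodes by increasing level, with ties broken in a fixed way. For open $C$, put
$$\varphi_C=\chi_C\prod_{C'\text{ open},\ C'\text{ before }C}(1-\chi_{C'}).$$
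The sum of these functions telescopes to $1$, because every vertex has $\chi_C=1$ for some node of level $h+1$.

If $v\in Z_j$ with $j\le h$, then $\chi_{C'}(v)=1$ for an open node $C'$ of level $j+1$. Therefore
$$v\in Z_j\ \Longrightarrow\ \varphi_C(v)=0\text{ for all }C\text{ of level at least }j+2.\tag{3}$$
Hence only $O(1)$ of the $\varphi_C$ are positive at any vertex.

For $C=(z,j)$, we may also omit from the product all factors of level at most $j-2$: wherever one of them differs from $1$, a factor of level $j-1$ vanishes. Thus $\varphi_C$ depends only on the open nodes of levels $j-1$ and $j$ within $4r_j$ of $z$. It is $O(1/r_j)$-Lipschitz.

By (G), we also have:

**(I)** If $e$ is implicit and $\varphi_C$ is positive at one of its ends, then the level of $e$ is at most that of $C$. In particular both ends lie in $B_C$.

Let $E_C$ be the set of implicit arcs $(v,v')$ with $\varphi_C(v)>0$. An arc of level at most $j-2$ with $\varphi_C(v)>0$ is implicit by (3). So $E_C$ is determined by the same nodes as $\varphi_C$. The *tile* of an open node $C$ of level $j$ is the linear program
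$$\begin{aligned}
\min\quad&\sum_{e=(v,v')\in E_C,\ \sigma_e>0}\varphi_C(v)\,\pi^C_e/\sigma_e\\
\text{s.t.}\quad&y^C_k(v)-y^C_k(v')\le l_e+\pi^C_e&&\forall k,\ \forall e=(v,v')\in E_C,\\
&|y_k^C(v)-Y_{jk}(v)|\le2\eta r_j&&\forall k,\ \forall v\in B_C,\\
&0\le\pi_e^C\le\bar\pi_e&&\forall e\in E_C.
\end{aligned}$$
At level $h+1$ the zero solution is optimal.

A plan is *feasible* if all its tiles are feasible and the prices (2) respect the caps. Its *use* is the sum of the tile optima and of $\pi_e/\sigma_e$ over the explicit arcs with $\sigma_e>0$. With $j(k)$ the level of $k$, its *value* is
$$\sum_{k\text{ served}}x_k\big(Y_{j(k),k}(s_k)-Y_{j(k),k}(t_k)\big)-\sum_kx_k\cdot(\text{total cost of the moves of }k).$$

### 4.2 From plans to prices

**Lemma 4.4.** *A feasible plan yields a price vector $\boldsymbol\pi$ of the same use, such that $\Psi(\boldsymbol\pi)$ is at least the value of the plan minus $O(\eta L)$.*

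*Proof.* Take optimal solutions of the tiles. Keep (2) on explicit arcs, and put
$$\pi_e=\sum_C\varphi_C(v)\pi_e^C\quad\text{for implicit }e=(v,v'),\qquad y_k=\sum_C\varphi_Cy_k^C .$$
The caps hold and the use is as claimed.

Let $v\in Z_j$ and $\varphi_C(v)>0$. By (3), $C$ has level at most $j+1$. Summing the geometric errors in (P2) gives $|y^C_k(v)-Y_{jk}(v)|\le10\eta r_j$. Therefore
$$|y_k-Y_{jk}|\le10\eta r_j\quad\text{on }Z_j.\tag{4}$$

We claim that every arc $e=(v,v')$ satisfies
$$y_k(v)-y_k(v')\le c_e+O(\eta(l_e+r_0)).\tag{5}$$
For an explicit arc of level $j$, this follows from (2), (4) and $r_j\le2l_e+r_0$. For an implicit arc, use the identity
$$y_k(v)-y_k(v')=\sum_C\varphi_C(v)\big(y_k^C(v)-y_k^C(v')\big)+\sum_C\big(\varphi_C(v)-\varphi_C(v')\big)\big(y_k^C(v')-y_k(v')\big).$$
The first sum is at most $c_e$. The second has $O(1)$ nonzero terms. Consider one, with $C$ of level $i$. By (I) we have $v'\in B_C$, so by (4) the term is $O(l_e/r_i)\cdot12\eta r_i$. This proves (5).

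A simple $\mathbf c$-shortest path of $k$ has fewer than $n$ arcs and length at most $\kappa\ell_k$. Sum (5) along it and apply (4). For served $k$, this gives
$$Y_{j(k),k}(s_k)-Y_{j(k),k}(t_k)\le\operatorname{spl}_k(\mathbf c)+O(\eta\ell_k).$$
Each move costs at least the $\mathbf c'$-distance between its points, and a unit flow contains a path. So the moves of $k$ cost at least $\operatorname{spl}_k(\mathbf c')-O(\eta\ell_k)$. Unserved commodities contribute nonnegatively to $\Psi$ and nonpositively to the value. $\square$

### 4.3 Existence of a sparse plan

For $0\le j\le h$, let $\Delta_j=(r_j/\eta)\min\{h+1,(h+1-j)^2\}$. Then
$$\sum_jr_j/\Delta_j\le3\eta,\qquad\Delta_j=O(hr_j/\eta),\qquad\Delta_j=O\big((S/\eta)^3\max\{r_j,\ell_{\min}\}\big).\tag{6}$$
The last bound follows from $h+1-j\le S+\log_2(4\kappa/\eta)+\log_2(\ell_{\min}/r_j)$.

Fix a $\Delta_j$-net $\mathcal M_j$. For a shift $\tau\in[1,2]$, define the 1-Lipschitz function
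$$\nu_j(v)=\min_{m\in\mathcal M_j}|d(v,m)-\tau\Delta_j|.$$
If $\tau$ is uniformly distributed, the packing bound gives
$$\Pr[\nu_j(v)\le w]=O(w/\Delta_j)\qquad(w>0).\tag{7}$$

A node $(z,i)$ with $i\le h$ is *clear* if $\nu_j(z)>20r_j$ for all $i\le j\le h$. Let $\Gamma_j$ be the adjacency graph on the clear nodes of level at most $j$. For a component $Q$ of $\Gamma_j$, the *bag* of $(j,Q)$ contains the nodes of level $j$ in $Q$, and all nodes reached from them by repeatedly passing to a clear upper neighbour.

**Lemma 4.5.** *The bags form a tree decomposition of $\Gamma_h$. For each bag $(j,Q)$ there is a vertex $m$ such that its nodes of level $i$ lie within $2\Delta_j+40r_i$ of $m$.*

*Proof.* Let the parent of $(j,Q)$ be the component of $\Gamma_{j+1}$ that contains $Q$, and attach the components of $\Gamma_h$ to an empty root. A node of level $i$ occurs in exactly one bag with $j=i$ and in none with $j>i$. If it occurs in a bag with $j<i$, it also occurs in the parent bag. Its bags are therefore connected. Two adjacent nodes both occur in the first bag of one of minimum level.

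Adjacent nodes of $\Gamma_j$ are at distance at most $20r_j$, so they lie on the same side of each sphere $d(\cdot,m)=\tau\Delta_j$ with $m\in\mathcal M_j$. Some such sphere encloses a node of $Q$, hence all of $Q$. The upward steps to level $i$ add at most $40r_i$. $\square$

**Lemma 4.6.** *There is a number $W=Fh$ with the following property. For every price vector $\boldsymbol\pi^*$, there are a shift $\tau$ and a feasible plan such that:*

1. *all open nodes of level at most $h$ are clear, and every bag has at most $W$ open nodes;*
2. *the use is at most $\operatorname{use}(\boldsymbol\pi^*)$;*
3. *the value is at least $\Psi(\boldsymbol\pi^*)-O(\eta L)$.*

*Proof.* In this proof, $\mathbf c$ and $\mathbf c'$ are the costs under $\boldsymbol\pi^*$. Fix a simple $\mathbf c'$-shortest *route* $R_k$ for each $k$. Its length is at most $\kappa\ell_k$. Let $U$ be the set of all vertices on routes. Draw $\tau$ uniformly and define
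$$\omega(v)=\max\Big\{0,\ \max_j\,(100r_j-\nu_j(v))\Big\},\qquad\lambda(v)=\max\{\omega(v),d(v,U)\}.$$
Both functions are 1-Lipschitz. Open a node $(z,j)$ with $j\le h$ if and only if $\lambda(z)\le40r_j$. Then (P1) holds, and these open nodes are clear. Moreover,
$$v\in U,\ \ \omega(v)\le r_i\ \Longrightarrow\ (z_i(v),i)\text{ is open}.\tag{8}$$

*Sparsity.* Take a bag $(j,Q)$, a vertex $m$ as in Lemma 4.5, and a level $i\ge j$. If $r_i\ge\ell_{\min}$, then by (6) the bag has at most $F$ nodes of level $i$.

Suppose that $r_i<\ell_{\min}$. Each open node of level $i$ in the bag is within $40r_i$ of a route vertex in the ball of radius $\varrho=2\Delta_j+80r_i$ around $m$. By (6) and (T), at most $F$ routes meet this ball. The part of a route between its first and last vertex in the ball is $\mathbf c'$-shortest, so its length is at most $2\kappa\varrho$. It thus accounts for $O(\varrho/r_i)$ nodes. Since $\sum_{i\ge j}(\Delta_j/r_i+1)=O(h/\eta)$, the bag has at most $Fh$ open nodes.

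*Potentials.* Let
$$y_k^*(v)=\max\{0,\ \operatorname{spl}_k(\mathbf c)-\operatorname{dist}_{\mathbf c}(s_k,v)\}.$$
This function is $\kappa$-Lipschitz, is at most $\kappa\ell_k$, and vanishes when $d(s_k,v)\ge\kappa\ell_k$. It satisfies $y^*_k(v)-y_k^*(v')\le c_e$ on every arc $e=(v,v')$.

Let $Y_{jk}(v)$ be $y^*_k(p_j(v))$ rounded down to a multiple of $\eta r_j$. Then $|Y_{jk}-y_k^*|\le2\eta r_j$, and (P2) holds. The prices (2) are at most $\pi_e^*$, and $(\boldsymbol\pi^*,\mathbf y^*)$ is feasible for every tile. As $\sum_C\varphi_C=1$, part 2 follows.

*Served commodities.* Serve $k$ if $\omega\le\ell_k$ on all of $R_k$. Its owner is then open by (8). If $k$ is not served, some $j$ satisfies $100r_j>\ell_k$ and $\nu_j(s_k)\le100r_j+\kappa\ell_k=O(r_j)$. By (6) and (7), this has probability $O(\eta)$.

*Moves.* Cut the route of a served commodity into *hops*, starting at $s_k$. At a vertex $v$ with next arc $e$, there are two cases.

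- If $l_e\ge\omega(v)$, the hop is the arc $e$.
- Otherwise the hop is a *jump* to the last vertex within length $\omega(v)$ of $v$ along the route. It advances by at least one arc.

The level of the hop is the least $i\ge0$ with $r_i\ge\max\{l_e,\omega(v)\}$. Note that $r_i\le2\kappa\ell_k\le r_h$.

Represent a hop of level $i$ from $v$ to $v'$ by the move from $(p_i(v),i)$ to $(p_i(v'),i)$ of the node $(z_i(v),i)$. This node is open by (8). In the first case it owns $e$, and by monotonicity the move costs at most $c'_e+2\eta r_i$. A jump costs at most $\kappa\omega(v)+2\eta r_i$.

Suppose hops of levels $i$ and $i'$ meet at $v'$. Then $\omega(v')\le2r_i$ and $\omega(v')\le r_{i'}$. By (8), the nodes $(z_a(v'),a)$ with $a>\min(i,i')$ are open. Their moves connect $(p_i(v'),i)$ to $(p_{i'}(v'),i')$, one level at a time, at total cost $O(\eta(r_i+r_{i'}))$. In the same way we connect to level $j(k)$ at both ends of the route. Commodity $k$ is local to every node used. Deleting cycles gives (P3).

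Let $J_k$ be the sum of $\omega(v)$ over the starting vertices of the jumps, with $J_k=0$ if $k$ is not served. The sum of $r_i$ over all hops is at most $2\kappa\ell_k+2J_k+nr_0$. So the moves of $k$ cost at most
$$\operatorname{spl}_k(\mathbf c')+O(\eta\ell_k+J_k).$$

*The jumps are short.* Attribute a jump from $v$ to a level $j$ with $\omega(v)=100r_j-\nu_j(v)$. Then $\omega(v)\le w:=\min\{100r_j,\ell_k\}$. Independently of $\tau$, split the vertices of $R_k$ into $O(\ell_k/w)$ consecutive groups, each spanning a length of at most $w$.

A jump attributed to $j$ can start in a group only if $\nu_j\le200r_j$ at its first vertex. This has probability $O(r_j/\Delta_j)$. A jump from $v$ and the following hop together advance by more than $\omega(v)$. Hence the jumps attributed to $j$ that start in one group contribute at most $4w$. Summing over groups and levels gives $\mathbb E J_k=O(\eta\ell_k)$.

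A served commodity contributes at least $x_k\big(\operatorname{spl}_k(\mathbf c)-\operatorname{spl}_k(\mathbf c')-O(\eta\ell_k+J_k)\big)$ to the value. An unserved one forfeits at most $\kappa x_k\ell_k$. Thus part 3 holds in expectation, and so for some $\tau$. $\square$

### 4.4 The dynamic program

*Proof of Proposition 4.2.* The set of clear nodes changes at only polynomially many values of $\tau$, so we can try all possibilities. Fix one. Nodes of level $h+1$ carry no choices, and we keep all other non-clear nodes closed.

The *label* of a clear node $C$ of level $j$ says whether it is open. If so, it also gives the functions $Y_{jk}$ on $B_C$, the moves of $C$, and the served commodities that $C$ owns.

Every condition on a feasible plan involves only pairwise adjacent nodes:

- (P1) and (P2) are conditions on single nodes and adjacent pairs.
- The price (2), the cost of a move and each term of the value depend on one label.
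- The tile of $(z,j)$ depends on nodes of levels $j-1$ and $j$ within $4r_j$ of $z$.
- Flow conservation at $(a,i)$ involves nodes of levels $i$ and $i+1$ whose balls contain $a$.

In a tree decomposition every clique lies in a bag. We can therefore assign each condition, and each node's share of the value and of the use, to one bag.

We enumerate the labellings of a bag that satisfy (P1) and (P2) and have at most $W$ open nodes, from level $h$ downwards. By Lemma 4.5 and the definition of $\Delta_j$, the bag has at most $F$ nodes of level $h$. Below that level, an open node is one of the $O(1)$ neighbours of an open node of the bag one level higher. So there are $2^{F+O(W)}$ possible open sets.

Given the higher labels, (P2) leaves at most 13 values for each of the $F$ relevant entries of $Y$ at an open node. Its moves and served commodities take another $F$ bits. The number of labellings is thus $2^{FW}=2^{Fh}\le N^F$, where the value of $F$ grows from one expression to the next.

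Each node's share of the value is at most $F2^SL$ in absolute value. Round it down to a multiple of $\eta L/(n(h+1))$, which loses at most $\eta L$ in total. For every bag labelling and every rounded value of the subtree, compute the minimum use. This is the usual recursion on a tree decomposition, with children added one at a time, and takes time $N^F$.

For each rounded total, output the price vector that Lemma 4.4 gives for a plan of minimum use. Lemma 4.6 shows that this list has the required property. $\square$

### 4.5 Proof of Theorem 4.1

Take $\delta=\varepsilon/2$ for part 1 and $\delta=\varepsilon u/(2f)$ for part 3. Let $\eta$ be a sufficiently small constant times $\varepsilon\delta$. Choose the attainable member of the list with the largest $\Psi$. By Lemma 3.1, it yields a payoff of at least
$$(1-\delta)\mathrm{OPT}-O(\eta L/\delta)\ge\mathrm{OPT}-\varepsilon fL.$$
Part 2 follows from part 1, applied with $\varepsilon u/f$, because $\mathrm{OPT}\ge uL$. This proves the first time bound.

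For the second bound we reduce $S$. Let $\Theta=\lceil\kappa n/\eta\rceil$ and $m=\lceil1/\eta\rceil$. Classify the commodities by $\lfloor\log_\Theta\ell_k\rfloor$ modulo $m$, and discard the class with the least $\sum x_k\ell_k$. This changes $\Psi$ by $O(\eta L)$.

The remaining commodities form *bands* with lengths in $[a,a\Theta^{m-1})$, where the numbers $a$ differ by powers of $\Theta^m$. Assign to such a band the arcs with lengths in $[\kappa a/\Theta,\kappa a\Theta^{m-1})$. These arc sets are disjoint. Longer arcs lie on no shortest path of the band, and shorter arcs contribute at most $\kappa\eta a$ to the cost of a simple path. Prices outside its own arc set therefore change a band's part of $\Psi$ by only $O(\eta\sum x_k\ell_k)$.

Apply Proposition 4.2 to each band, with all other caps set to zero. Now $S=O(\eta^{-1}\log(n/\eta))$. A knapsack recursion on the rounded values of $\Psi$ selects one list member per band within the budget $\gamma$. The total error remains $O(\eta L)$, and the time is as claimed. $\square$

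**Remark 4.7.** With $\alpha=1$ and $\gamma=|E|$, the game is multicommodity network pricing with price caps of at most $f$ per unit length. Part 1 of the theorem thus gives an additive approximation scheme for that problem too.

## 5 The Limits of Approximation

Neither the bound on the dimension nor the bound on the trip lengths can be removed from the polynomial-time result.

**Theorem 5.1.** *There are absolute constants $\varepsilon_0,c_0>0$ such that the following hold for MAXPROFIT in toll games with $b=1$ and $f=4$ that satisfy (U) with $u=1/4$.*

1. *Assume ETH, and fix $D\ge2/c_0$. No algorithm computes a $(1-\varepsilon_0)$-approximation on networks of doubling dimension at most $D$ in time $\exp(O((\log N)^{c_0D}))$.*
2. *If the dimension is unrestricted, a $(1-\varepsilon_0)$-approximation is NP-hard, even when $S$ is bounded by an absolute constant.*
3. *Unless P = NP, there is no FPTAS, even when the doubling dimension is bounded by an absolute constant.*

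The proof is in Appendix A. It writes a formula into a bundle of parallel roads, where the truth values are differences between the costs of reaching neighbouring roads. Short trips reward the inspector for satisfying clauses. The inspector can cheat by letting these differences drift, but this changes the cost per unit length of some roads by about $1/M$, where $M$ is the length needed to check all clauses.

We then replace every road section by a smaller copy of the bundle. Along a random chain of nested copies, the cost per unit length is almost a bounded martingale. Cheating is therefore possible on only $O(M^2)$ levels. In dimension $g$ we can take $M\approx m^{1/g}$ for a formula with $m$ clauses, so the network has size about $\exp(m^{2/g})$.

## 6 Conclusion and Perspectives

In toll games of fixed doubling dimension with fixed rates, near-optimal commitment takes polynomial time when trip lengths are comparable. For arbitrary trips it takes quasi-polynomial time, and under ETH this is necessary in large fixed dimension. The algorithm is a complexity result and is not meant to compete with integer programming on real data.

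Several cases remain open. We have not treated positive costs for switching between paying and evading, or duty schedules with many resource constraints. We do not know whether MAXTOLL needs the increase in penalties. Finally, our lower bound does not rule out a PTAS for arbitrary trips on networks that follow distances in the Euclidean plane.

## A Hardness of Approximating MAXPROFIT

All constants in this appendix are absolute. We use two known results.

**Gap 3-SAT** [10, 18]. There are constants $B$ and $\xi\in(0,1)$ and a polynomial-time reduction with the following properties. It maps a 3-CNF formula with $m_0$ clauses to one with $m\le m_0\operatorname{polylog}m_0$ clauses, each on three distinct variables, in which every variable occurs at most $B$ times. Satisfiable formulas stay satisfiable. For unsatisfiable ones, every assignment violates at least $\xi m$ of the new clauses. The gap problem is thus NP-hard, and under ETH it cannot be solved in time $2^{O(m^{0.9})}$.

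**Routing** [1]. Place one token on each vertex of a graph. In one round, we may swap tokens along the edges of a matching. Every permutation can be realized in $\rho=2$ rounds on a complete graph, and in $\rho=2ga$ rounds on the grid $\{1,\dots,a\}^g$. The rounds can be found in polynomial time.

### A.1 The construction

Let the *lane graph* $A$ be either the complete graph on $3m$ vertices or the $g$-dimensional grid of side $\lceil(3m)^{1/g}\rceil$, for a fixed $g$. For large $m$ we have $3m\le|A|\le4m$. Add unused variables until there are $|A|$ of them, and fix a Hamiltonian path of $A$.

Colour the clauses with $3B$ colours so that clauses of one colour share no variable, and put $M=3B\rho$. By routing, we can assign the variables bijectively to the lanes at each time $t=0,1,\dots$ so that:

- the assignment has period $M$;
- in one step, each variable stays in its lane or moves to an adjacent one;
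- at the times $t\equiv i\rho\pmod M$, each clause of colour $i\in\{0,\dots,3B-1\}$ has its variables on three consecutive vertices of the Hamiltonian path.

At these times we say that the clause is *checked*. Let $T\ge2$ and $h\ge1$ be integers, and put $\Lambda=TM\ge12$.

**The skeleton** There is a vertex $(a,t)$ for every literal $a$ and every $0\le t\le\Lambda$. All edges below are two-way and have length 1, except for the bypasses.

- A *segment* joins $(a,t)$ to $(a,t+1)$.
- A *rung* joins $(a,t)$ to $(a',t)$ if $a\neq a'$ and their variables are in equal or adjacent lanes at time $t$.
- For each clause checked at a time $t<\Lambda$, there are two new vertices $v,v'$ and a *clause commodity* from $v$ to $v'$. A *bypass* of length 4 joins $v$ to $v'$. For each literal $a$ of the clause, with negation $\bar a$, we add the path
$$v,\quad(\bar a,t),\quad(a,t+1),\quad v'.$$
Its middle edge is a *diagonal*, and the other two are *connectors*.

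The *terminals* are $(a_0,0)$ and $(a_0,\Lambda)$, for a fixed literal $a_0$.

**Cables** A cable of level 0 is a single edge of length 1, whose ends are its terminals. A cable of level $j$ is the skeleton scaled by $\Lambda^{j-1}$, with every segment replaced by a cable of level $j-1$, oriented by time. We call $\Lambda^{j-1}$ its *unit*. The network $G$ is a cable of level $h$.

Give $v$ the time $t$ and $v'$ the time $t+1$. No skeleton edge changes time by more than 1. By induction, the terminals of a cable of level $j$ are at distance $\Lambda^j$, and a path joining them outside the cable is no shorter. So every cable is isometric in $G$, and the substitution preserves skeleton distances.

**The game** The ratio $\sigma_e/l_e$ is 3 on cables of level 0, 4 on diagonals, and $1/4$ on all other arcs. We set $\gamma=|E|$. Then (U) holds with $u=1/4$, and the attainable prices are exactly $0\le\pi_e\le\sigma_e$.

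A *main commodity* of demand $\Lambda^{-h}$ joins the terminals of $G$. If the cables of level $j$ have $n_j$ clause commodities in total, each gets demand $1/(hn_j\Lambda^{j-1})$. The *yield* of a clause commodity is its revenue per driver, in units of its cable. Thus the clause commodities contribute their expected yield for a uniformly random level, cable, period and clause.

The main commodity can follow the literal $a_0$ at every level, at cost at most $4\Lambda^h$. It therefore contributes at most 3.

A clause commodity has cost at most 5 units, because of its bypass. Its three connector–diagonal–connector paths have length 3, and all its other paths have length at least 4. Hence:

**(Y)** The yield is at most 2. If it exceeds 1, then some diagonal $(\bar a,t)\to(a,t+1)$ of the clause costs at most 3 units.

In particular, $\mathrm{OPT}\le5$.

**Lemma A.1.** *If $A$ is the $g$-dimensional grid, then $G$ has doubling dimension $O(g)$.*

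*Proof.* Map each skeleton vertex to its lane and time in $\mathbb Z^{g+1}$, using the lane of the clause's first variable for $v$ and $v'$. This map is $O(1)$-to-one onto a box. It preserves distances, with respect to the $\ell_1$ norm, up to a constant factor and an additive constant. The skeleton also has degree $O(g)$. So its doubling dimension is $O(g)$.

By induction, every vertex of a cable of level $j$ is within $3\Lambda^j$ of its first terminal. Moreover, a vertex lies in at most two cables of each level, since a terminal belongs to only one segment of its skeleton.

Consider a ball of radius $r$. Let $j\ge0$ be least with $r<12\Lambda^j$, or $j=h$ if no such $j\le h$ exists. View the cables of level $j$ as single edges. In the resulting graph, all edges have length at least $\Lambda^j$, and each vertex has $O(g)$ edges shorter than $12\Lambda^j$. The ball therefore contains $(2g)^{O(1)}$ vertices of this graph and meets $(2g)^{O(1)}$ cables of level $j$.

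If $j=0$, we are done. Otherwise every vertex of such a cable is within $3\Lambda^{j-1}\le r/4$ of the cable's skeleton. The skeleton vertices needed for the ball form a set of diameter at most $3r$, which is covered by $2^{O(g)}$ balls of radius $r/4$. Doubling their radii completes the cover. $\square$

### A.2 Satisfiable formulas

**Lemma A.2.** *If the formula is satisfiable, then $\mathrm{OPT}=5$.*

*Proof.* Fix a satisfying assignment. Let $o(a)=0$ for true literals and $o(a)=1$ for false ones. Use the same price in both directions of each edge. Price the cables of level 0 and the bypasses at their caps, and the rungs and connectors at zero. Price the diagonal of $a$ at 2 units if $a$ is true, and at 4 units otherwise.

Suppose inductively that crossing a segment costs exactly 4 units. Define
$$y(a,t)=4t+o(a),\qquad y(v)=4t,\qquad y(v')=4t+5,$$
where $v,v'$ belong to a clause checked at time $t$. Along each skeleton edge, $y$ changes by at most the cost. So crossing the whole cable costs exactly $4\Lambda$ units, which continues the induction. The main commodity therefore contributes 3.

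The function $y$ also shows that a clause commodity pays at least 5 units inside its cable. A path that leaves the cable is longer than 5 units. The path through the diagonal of a true literal costs exactly 5 and yields 2. $\square$

### A.3 Unsatisfiable formulas

Fix any prices, and let $y(v)$ be the least cost of reaching $v$ from the first terminal of $G$. The *slope* of a cable of level $j$ is the value of $y$ at its second terminal minus the value at its first, divided by $\Lambda^j$. Slopes lie in $[-4,4]$.

Choose a chain $G=P_h\supset P_{h-1}\supset\dots\supset P_0$ of cables by taking a uniformly random segment at each step. Let $X_j$ be the slope of $P_j$, and put $\zeta=4-X_h\ge0$. The main commodity contributes at most $3-\zeta$.

The slopes of the segments of one literal telescope. The two ends of that literal are within $M$ rungs of the respective terminals, and a rung costs at most $5/4$ units. Hence
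$$\big|\mathbb E[X_{j-1}\mid P_j]-X_j\big|\le3/T.\tag{9}$$

**Lemma A.3.** *Suppose that every assignment violates at least $\xi m$ clauses, and let $j$ be uniform in $\{1,\dots,h\}$. Then*
$$5-H(\boldsymbol\pi)\ge\zeta+\max\big\{0,\ \xi-2\,\mathbb E(4-X_j)-16BM\,\mathbb E|X_{j-1}-X_j|\big\}.$$

*Proof.* Take the random cable $P_j$ and a random one of its $T$ periods, starting at time $t_0$. Measure $y$ in units of $P_j$.

The two literals of a variable have $2M$ segments in this period. Call the variable *stable* if the absolute differences between their slopes and $X_j$ sum to less than $1/2$. By Markov's inequality, the expected fraction of unstable variables is at most $4M\,\mathbb E|X_{j-1}-X_j|$. There are at most $4m$ variables, so the expected fraction of clauses with an unstable variable is at most $16BM\,\mathbb E|X_{j-1}-X_j|$. Also, $\Pr[X_j<7/2]\le2\,\mathbb E(4-X_j)$.

Suppose that $X_j\ge7/2$. Declare a literal $a$ true if $y(a,t_0)<y(\bar a,t_0)$, breaking ties arbitrarily. Consider a clause with stable variables that is checked at time $t$ in this period and has yield above 1. By (Y), one of its literals $a$ satisfies
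$$3\ge y(a,t+1)-y(\bar a,t)>y(a,t_0)-y(\bar a,t_0)+X_j-\tfrac12 .$$
So $a$ is true and the clause is satisfied.

At least a fraction $\xi$ of the clauses are violated. Each of them has an unstable variable or yields at most 1 instead of 2. Taking expectations and adding the loss $\zeta$ of the main commodity proves the lemma. $\square$

*Proof of Theorem 5.1.* The payoff of a given strategy can be evaluated in polynomial time by shortest-path computations. It therefore suffices to exhibit gaps in $\mathrm{OPT}$.

For parts 1 and 2, take $h=\lceil(400BM/\xi)^2\rceil$ and $T=h^2$. By (9) and $|X_j|\le4$,
$$\mathbb E(X_{j-1}-X_j)^2\le\mathbb EX_{j-1}^2-\mathbb EX_j^2+24/T .$$
The sum over $j$ is at most $16+24/h\le25$. For uniform $j$, the Cauchy–Schwarz inequality and (9) now give
$$\mathbb E|X_{j-1}-X_j|\le5/\sqrt h,\qquad\mathbb E(4-X_j)\le\zeta+3/h .$$
By Lemma A.3, an unsatisfiable formula has
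$$5-H(\boldsymbol\pi)\ge\zeta+\max\{0,\ \xi/2-2\zeta\}\ge\xi/4$$
for all prices. With Lemma A.2, a $(1-\varepsilon_0)$-approximation for $\varepsilon_0=\xi/40$ decides the gap problem. The instance has $\log N=O(h\log(m\Lambda))$ and can be built in time polynomial in $N$.

For part 1, use the grid. Its network has dimension at most $cg$ for an absolute constant $c$, by Lemma A.1. Put $g=\lfloor D/c\rfloor$ and $c_0=1/(6c)$, so that $2\le c_0D\le g/3$. Since $M=O(gm^{1/g})$, we have $\log N=O(g^2m^{2/g}\log m)$. An algorithm with the stated running time would decide the gap problem in time $\exp(m^{2/3}\operatorname{polylog}m)$, contrary to ETH.

For part 2, use the complete graph. Then $M$, $h$ and $\Lambda$ are constants. The reduction is polynomial, and all trip lengths lie between 3 and $\Lambda^h$.

For part 3, use the grid with $g=1$, and take $h=1$ and $T=\lceil96BM/\xi\rceil$. The reduction is polynomial and the dimension is $O(1)$. Since slopes are at most 4, inequality (9) gives
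$$\mathbb E|X_0-X_1|\le\mathbb E(4-X_0)+\zeta\le2\zeta+3/T .$$
Lemma A.3 then yields
$$5-H(\boldsymbol\pi)\ge\zeta+\max\{0,\ \xi/2-34BM\zeta\}\ge\frac{\xi}{68BM}.$$
As $M=O(m)$, an FPTAS would detect this gap in polynomial time. $\square$
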